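\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\left\Vert #1\right\Vert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title[Spatial algebraic decay of perturbations in optimal control]{Spatial algebraic decay of perturbations in optimal control of wave equations with energy cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how localized perturbations affect the optimal control of a scalar wave equation in $d$ dimensions when the state cost is the physical energy on an observation set. On large domains this problem violates the hypotheses of the known exponential decay theorems. We assume Dirichlet conditions, an exterior density condition on the domains, a Lipschitz stiffness matrix, domain-uniform stabilizability in $H^1\times L^2$, and domain-uniform detectability in the energy norm. We prove that a localized perturbation of the initial state has an effect of order at most $r^{-(d+1)/2}$ beyond distance $r$, uniformly in the domain and the horizon. This order is attained for every admissible placement of actuators and sensors, up to distances comparable with the smaller of the horizon and the distance to the boundary. We also obtain algebraic decay for the optimal feedback and for perturbations that persist in time. For constant coefficients and full observation, the far field is a multiple of the Poisson kernel. On large boxes with constant coefficients, we verify the hypotheses for thick sets if $d=1$ and under a uniform geometric control condition if $d\ge2$.
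\end{abstract}
\maketitle

\section{Introduction}

Local mesh refinement, domain decomposition and distributed feedback all depend on a local change of the data having a mostly local effect on the optimal solution. In the time variable, such a property follows from stabilizability and detectability and underlies the turnpike phenomenon~\cite{GSS}. In the space variable, exponential decay is known for translation-invariant systems~\cite{BPD}, for optimization problems and regulators on graphs~\cite{SAZ,SLQWA,ZM}, and for elliptic and parabolic equations~\cite{GSW}; see also~\cite{GS} for a class of nonlinear problems. G\"ottlich, Oppeneiger, Schaller and Worthmann~\cite{GOSW} proved it for a general class of evolution equations that are stabilizable and detectable uniformly in the domain. The wave equation is one of their main examples.

The standard control problem for this equation, in which the vibration energy is penalized, lies outside this theory. A uniformly stabilizing feedback has to use the displacement itself, whereas the energy sees only its derivatives. Stabilizability and detectability therefore hold in two different norms, even if actuators and sensors cover the whole domain. The same degeneracy is known for vehicle platoons with relative costs, where it has been studied by explicit diagonalization~\cite{JB,BJMP}. We are not aware of a uniform spatial decay estimate for such a problem with irregularly placed actuators and sensors. The non-exponential localization in~\cite{MS} is inherited from the couplings of the plant. The slow decay in~\cite{HZ} is decay in time on a fixed domain and comes from high frequencies.

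In this work, we determine the spatial decay law under the two uniform properties that remain available and mild conditions on the coefficients and domains (Assumption~\ref{ass}). For a localized perturbation of the initial state, the error outside a ball of radius $r$ is at most of order
\[
r^{-(d+1)/2}\,e^{-cr/T},
\]
where $T$ is the horizon. We prove a matching lower bound for $r$ up to a fixed fraction of the horizon and of the distance to the boundary. Thus uniform exponential decay fails on large domains, and the exponent that replaces it depends only on the dimension. No periodicity, ergodicity or collocation of actuators and sensors is required. The blocks of the optimal feedback are bounded by $C|x-y|^{-d-1}$, and perturbations that act over the whole horizon decay at least with a smaller algebraic rate.

We also identify the far field for constant coefficients and full observation. It is a multiple of the Poisson kernel of the half-space $\{t>0\}$, and the actuator set and the control weight affect only the multiple.

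The reason for these results is that the hyperbolic optimality system behaves on large scales like a scalar elliptic equation in space-time. Our proof uses the compactness method of Avellaneda and Lin~\cite{AL} and the div-curl argument of Murat and Tartar~\cite{MT}. We show that every large-scale limit is a quasiharmonic field in the sense of~\cite{IS}, so that the De Giorgi--Nash theorem applies. The sharp exponent comes from applying this theorem also to time differences of the limit, as is done for elliptic equations with $t$-independent coefficients~\cite{AAAHK}. The lower bound comes from a conservation law of the optimality system.

Section~\ref{sec:problem} introduces the problem, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:reg} proves the regularity estimate behind the upper bounds. Section~\ref{sec:sharp} treats the lower bound and the far field. Section~\ref{sec:geo} verifies the hypotheses under geometric conditions.

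\subsection{Nomenclature}
We write $X=(t,x)\in\R^{1+d}$, $D=(\partial_t,\nabla)$ and $e_0=(1,0,\dots,0)$. Open balls in $\R^d$ are denoted by $B_r(x)$, and $U_r(X)=(t-r,t+r)\times B_r(x)$. The center is omitted if it is the origin. Functions on $Q=(0,T)\times\Omega$ are extended by zero unless stated otherwise. The $L^2$-norm on a set $E$ is $\n{\cdot}_E$, and the index is omitted if $E$ is the whole domain of the function. When the center $X$ is fixed, we put
\[
\av{F}_r:=r^{-(d+1)/2}\n{F}_{U_r(X)}.
\]
Constants $C,c>0$ may change from line to line. They depend only on $d$, the control weight $\alpha$, the constants in Assumption~\ref{ass}, and parameters shown as indices. They never depend on $\Omega$, $T$ or the location of the perturbation.

\section{Problem statement}\label{sec:problem}

Let $\mathcal O$ be a family of bounded connected Lipschitz domains in $\R^d$, $d\ge1$. Let $\chi_c,\chi_o$ be the indicator functions of measurable sets $\Omega_c,\Omega_o\subset\R^d$. For a density $\rho$ and a symmetric stiffness matrix $a$ on $\R^d$, set
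\[
\Box w:=\rho\,\partial_t^2w-\dv(a\nabla w),\qquad G:=\chi_o\diag(\rho,a).
\]
Then $\frac12GDw\cdot Dw$ is the energy density on the observation set.

\begin{definition}
Fix $\alpha>0$. For $\Omega\in\mathcal O$ and $T\ge1$ we consider
\begin{equation}\label{OCP}\tag{$\mathrm{OCP}_\Omega^T$}
\begin{gathered}
\min_{(w,u)}\ \int_Q\Big(\frac12GDw\cdot Dw+\frac\alpha2u^2-g\cdot Dw\Big)\\
\text{s.t.}\quad\Box w=\chi_cu+f,\qquad w|_{\partial\Omega}=0,\qquad(w,\partial_tw)(0)=(w_0,w_1),
\end{gathered}
\end{equation}
where $u\in L^2(Q)$, $(w_0,w_1)\in H_0^1(\Omega)\times L^2(\Omega)$ and $h:=(g,f)\in L^2(Q)^{1+d}\times L^2(Q)$.
\end{definition}

Tracking a reference corresponds to $g=GDw^{\mathrm{ref}}$. On $H^1_0(\Omega)\times L^2(\Omega)$ we use the operators
\[
\mathcal A(w,v)=(v,\rho^{-1}\dv(a\nabla w)),\qquad\mathcal Bu=(0,\rho^{-1}\chi_cu),\qquad\mathcal C(w,v)=\chi_o(v,\nabla w)
\]
and the two norms
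\[
\n{(w,v)}_{\mathrm{en}}^2=\int_\Omega(a\nabla w\cdot\nabla w+\rho v^2),\qquad
\n{(w,v)}_{\mathcal H}^2=\n{(w,v)}_{\mathrm{en}}^2+\n{w}^2.
\]
Following~\cite{GOSW}, a family of semigroups is called \emph{domain-uniformly exponentially stable} if its norms are bounded by $Me^{-kt}$ with $M,k>0$ independent of $\Omega\in\mathcal O$.

\begin{assumption}\label{ass}\hfill
\begin{itemize}
\item[(i)] There is $\Lambda\ge1$ such that $\Lambda^{-1}\le\rho\le\Lambda$, $\Lambda^{-1}I\le a\le\Lambda I$, and $a$ is $\Lambda$-Lipschitz. The density $\rho$ is measurable.
\item[(ii)] There is $\kappa>0$ such that $|B_r(x)\setminus\Omega|\ge\kappa r^d$ for all $\Omega\in\mathcal O$, $x\notin\Omega$ and $r\ge1$.
\item[(iii)] (Stabilizability.) In the norm $\n{\cdot}_{\mathcal H}$, there are uniformly bounded operators $\mathcal K_\Omega$ such that the semigroups generated by $\mathcal A+\mathcal B\mathcal K_\Omega$ are domain-uniformly exponentially stable.
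\item[(iv)] (Detectability.) In the norm $\n{\cdot}_{\mathrm{en}}$, there are uniformly bounded operators $\mathcal L_\Omega$ such that the semigroups generated by $\mathcal A+\mathcal L_\Omega\mathcal C$ are domain-uniformly exponentially stable.
\end{itemize}
\end{assumption}

This assumption is in force except in Section~\ref{sec:geo}. Condition (ii) holds for the family of all bounded convex domains and for the dilates of any one bounded Lipschitz domain. By (i), waves travel with speed at most $\Lambda$.

\begin{remark}
If $\mathcal O$ has unbounded inradius, neither norm can be used in both (iii) and (iv). Let $e$ be the normalized first Dirichlet eigenfunction of $-\rho^{-1}\dv(a\nabla\cdot)$. Its eigenvalue $\lambda_1$ is arbitrarily small within $\mathcal O$. For $y=(e,0)$ we have
\[
\n{\mathcal Ay}_{\mathcal H}+\n{\mathcal Cy}\le C\sqrt{\lambda_1}\n{y}_{\mathcal H}\qquad(\lambda_1\le1).
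\]
With adjoints in the energy norm, $\mathcal B^*y=0$ and $\n{\mathcal A^*y}_{\mathrm{en}}=\sqrt{\lambda_1}\n{y}_{\mathrm{en}}$. Generators of uniformly exponentially stable semigroups have uniformly bounded inverses. Hence (iv) fails in $\n{\cdot}_{\mathcal H}$, and (iii) fails in $\n{\cdot}_{\mathrm{en}}$.
\end{remark}

Let $\W$ be the space of all $w\in C([0,T];H_0^1(\Omega))\cap C^1([0,T];L^2(\Omega))$ with $\Box w\in L^2(Q)$, and let $\W_0$ be the subspace with zero initial data. The map $\Box:\W_0\to L^2(Q)$ is bijective. Both spaces are invariant under multiplication by $\eta\in W^{2,\infty}(\R^{1+d})$. With the bounded field $b:=(0,\dv a)$, we have
\begin{equation}\label{leibniz}
\begin{aligned}
\Box(\eta w)&=\eta\Box w+2\rho\,\partial_t\eta\,\partial_tw-2a\nabla\eta\cdot\nabla w+w\Box\eta,\\
\Box\eta&=-b\cdot D\eta+\rho\,\partial_t^2\eta-a:\nabla^2\eta.
\end{aligned}
\end{equation}
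We use (iii) and (iv) only through two inequalities. First, for every $F\in L^2(Q)$ there are $\varphi\in\W_0$ and $v\in L^2(Q)$ with
\begin{equation}\label{S}
\Box\varphi=\chi_cv+F,\qquad\n\varphi+\n{D\varphi}+\n v\le C\n F.
\end{equation}
Second,
\begin{equation}\label{Det}
\n{D\varphi}\le C\big(\n{\chi_oD\varphi}+\n{\Box\varphi}\big)\qquad\forall\,\varphi\in\W_0.
\end{equation}
For~\eqref{S}, solve the closed-loop equation of (iii) with source $(0,\rho^{-1}F)$. For~\eqref{Det}, note that $y=(\varphi,\partial_t\varphi)$ solves $\dot y=(\mathcal A+\mathcal L_\Omega\mathcal C)y-\mathcal L_\Omega\mathcal Cy+(0,\rho^{-1}\Box\varphi)$. In both cases Young's convolution inequality gives a constant independent of $T$ and $\Omega$.

\medskip
\noindent\textbf{Optimality conditions.}
The reduced cost is strictly convex and coercive in $u$, so \eqref{OCP} has a unique solution. It is characterized by $u=\alpha^{-1}\chi_cp$, the initial conditions, and
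\begin{subequations}\label{OS}
\begin{align}
\Box w&=\alpha^{-1}\chi_cp+f,\label{state}\\
\int_Q(GDw\cdot D\varphi+p\,\Box\varphi)&=\int_Qg\cdot D\varphi\qquad\forall\,\varphi\in\W_0.\label{adj}
\end{align}
\end{subequations}
For given $w$, equation~\eqref{adj} determines $p\in L^2(Q)$. By Duhamel's formula, $p$ is a component of the mild solution of the adjoint equation. Thus $p\in C([0,T];L^2(\Omega))$, and
\begin{equation}\label{adjt}
\int_t^T\!\!\int_\Omega\big((GDw-g)\cdot D\varphi+p\,\Box\varphi\big)=-\int_\Omega\rho\,p(t)\,\partial_t\varphi(t)
\end{equation}
for every $\varphi$ of class $\W$ on $[t,T]$ with $\varphi(t)=0$.

System~\eqref{OS} is linear. The difference between a perturbed and a nominal optimal solution therefore solves~\eqref{OS} with the perturbations as data. From now on, $(w_0,w_1,h)$ denotes the perturbation and
\[
Z:=(Dw,p)
\]
the resulting error. The error in the control is bounded pointwise by $\alpha^{-1}|Z|$.

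\section{Algebraic decay of optimal solutions in space}\label{sec:main}

We measure the error beyond distance $r$ from a point $P\in\R^d$ by
\[
\mathcal E(r):=\max\Big\{\n Z_{(0,T)\times(\Omega\setminus B_r(P))},\ \max_{0\le t\le T}\n{Z(t)}_{\Omega\setminus B_r(P)}\Big\}.
\]
These are the two norms in time used in~\cite{GOSW}. We also put $L_*:=\min\{T,\dist(P,\R^d\setminus\Omega)\}$.

\begin{thm}[Sharp decay law]\label{thm:main}
Let Assumption~\ref{ass} hold and let $h=0$. The following statements hold for all $\Omega\in\mathcal O$, $T\ge1$ and $P\in\R^d$.
\begin{itemize}
\item[(i)] If $(w_0,w_1)$ is supported in $B_s(P)$, $s\ge1$, then
\begin{equation}\label{upper}
\mathcal E(r)\le C_s\,r^{-(d+1)/2}e^{-cr/T}\n{(w_0,w_1)}_{\mathcal H}\qquad\forall\,r\ge1.
\end{equation}
\item[(ii)] For the same data and every $y\in\R^d$,
\begin{equation}\label{kernel}
\n{u(0)}_{B_1(y)}+\n{p(0)}_{B_1(y)}\le C_s\frac{e^{-c|y-P|/T}}{(1+|y-P|)^{d+1}}\n{(w_0,w_1)}_{\mathcal H}.
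\end{equation}
\item[(iii)] There are $s\ge1$ and $\psi_s\in C_c^\infty(B_s)$, independent of $\Omega$, $T$ and $P$, with the following property. If $L_*\ge s$ and $(w_0,w_1)=(\psi_s(\cdot-P),0)$, then
\begin{equation}\label{lower}
\mathcal E(r)\ge\n{\chi_o\partial_tw}_{(0,T)\times(\Omega\setminus B_r(P))}\ge c\,r^{-(d+1)/2}\qquad\text{for }s\le r\le cL_*.
\end{equation}
\end{itemize}
\end{thm}

The map $(w_0,w_1)\mapsto u(0)$ in (ii) is the optimal feedback for the remaining horizon $T$. If $\mathcal O$ has unbounded inradius, then (iii) rules out every exponential estimate that is uniform in $\Omega$ and $T$. Taking $r$ proportional to $T$ also shows that $c/T$ in~\eqref{upper} cannot be replaced by a rate $\mu(T)$ with $T\mu(T)\to\infty$.

The next result covers residuals in the state and adjoint equations that act over the whole horizon. We do not claim that its exponent is optimal.

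\begin{thm}[Persistent perturbations]\label{thm:pers}
Let Assumption~\ref{ass} hold. There is $\beta>\max\{0,d/2-1\}$, independent of $\Omega$, $T$ and $P$, such that for zero initial data and $h$ supported in $[0,T]\times B_s(P)$, $s\ge1$,
\[
\mathcal E(r)\le C_{s,\beta}\,r^{-\beta}e^{-cr/T}\n h\qquad\forall\,r\ge1.
\]
If $d=1$, every $\beta\in(0,1/2)$ is admissible.
\end{thm}

Let $\mathcal P(t,x)=c_d\,t\,(t^2+|x|^2)^{-(d+1)/2}$ be the Poisson kernel, normalized by $\int_{\R^d}\mathcal P(t,x)\,\mathrm dx=1$ for $t>0$.

\begin{thm}[Far field]\label{thm:far}
Let Assumption~\ref{ass} hold with $\rho=1$, $a=I$ and $\Omega_o=\R^d$. Consider a sequence of problems with $h=0$ and with initial data that are bounded in $\n{\cdot}_{\mathcal H}$ and supported in $B_s(P_n)$, for fixed $s$. Let $R_n\to\infty$ and $L_{*,n}/R_n\to\infty$. Then the numbers
\[
M_n:=\int_{\Omega_n}\big(w_n(0)-p_n(0)\big)\,\mathrm dx
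\]
are bounded, and
\[
R_n^d\,w_n(R_nt,P_n+R_nx)-M_n\mathcal P(t,x)\longrightarrow0
\]
in $L^2$ on compact subsets of $\{t\ge0\}\setminus\{0\}$. For the data of Theorem~\ref{thm:main}(iii), $\liminf M_n>0$.
\end{thm}

We now reduce the upper bounds to a local estimate. Let $\mathcal S:h=(g,f)\mapsto Z=(Dw,p)$ be the solution operator of~\eqref{OS} with zero initial data.

\begin{lemma}\label{lem:basic}\hfill
\begin{itemize}
\item[(i)] The operator $\mathcal S$ is self-adjoint on $L^2(Q)^{d+2}$, and $\n{\mathcal S}\le C$.
\item[(ii)] Let $E\subset\R^d$ be measurable and $E^+=\{x:\dist(x,E)\le\Lambda\}$. Every solution of~\eqref{OS} satisfies
\[
\n{Z(t)}_E\le C\n{(Z,h)}_{(t-1,t+1)\times E^+}\qquad\forall\,t\in[0,T].
\]
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{definition}[Local solution]
Let $U\subset\R^{1+d}$ be open and let $w,Dw,p,h$ be square integrable on $U\cap Q$. We call $(w,p)$ a local solution in $U$ with source $h$ if $\eta w\in\W_0$ for all $\eta\in C_c^\infty(U)$, equation~\eqref{state} holds in $U\cap Q$, and~\eqref{adj} holds for all $\varphi\in\W_0$ that vanish outside a compact subset of $U$.
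\end{definition}

Thus a local solution has zero initial and boundary data inside $U$. Constant pairs $(k,0)$ are local solutions without source if $U$ does not meet the set
\[
\mathcal N:=\{(t,x):t\le0\text{ or }x\notin\Omega\}.
\]

\begin{thm}[Large-scale regularity]\label{thm:reg}
Let Assumption~\ref{ass} hold. There is $\gamma_*\in(0,1]$, equal to $1$ if $d=1$, with the following property. Let $X=(t,P)$ with $t\in[0,T]$, let $1\le r\le R\le T$, and let $(w,p)$ be a local solution in $U_R(X)$ without source.
\begin{itemize}
\item[(i)] If $t=0$, then $\av Z_r\le C\av Z_R$.
\item[(ii)] For every $\gamma\in(0,\gamma_*)$, we have $\av Z_r\le C_\gamma(R/r)^{1-\gamma}\av Z_R$.
\end{itemize}
\end{thm}

This theorem is proved in Section~\ref{sec:reg}. For the rest of the paper, fix $\vartheta\in C^\infty(\R;[0,1])$ with $\vartheta=1$ on $(-\infty,1/2]$ and $\vartheta=0$ on $[1,\infty)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
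We may take $P=0$. Let $1\le r\le R\le T$. If a source $h$ vanishes in $U_R$, then Theorem~\ref{thm:reg}(i) and Lemma~\ref{lem:basic}(i) give $\n{\mathcal Sh}_{U_r}\le C(r/R)^{(d+1)/2}\n h$. Since $\mathcal S$ is self-adjoint, this is equivalent to
\begin{equation}\label{dual}
\n{\mathcal Sh}_{Q\setminus U_R}\le C(r/R)^{(d+1)/2}\n h\qquad\text{whenever $h$ vanishes outside $U_r$.}
\end{equation}

Normalize $\n{(w_0,w_1)}_{\mathcal H}=1$, and let $z\in\W$ solve $\Box z=0$ with these initial data. The pair $(w-\vartheta z,p)$ solves~\eqref{OS} with zero initial data and source $-(GD(\vartheta z),\Box(\vartheta z))$. This source and $D(\vartheta z)$ have norm at most $C$ and vanish outside $U_{s'}$, where $s'=s+\Lambda+1$. Hence $\n Z\le C$. Using this bound for $R<s'$ and~\eqref{dual} for $R\ge s'$, we find
\begin{equation}\label{tail}
\n Z_{Q\setminus U_R}\le C_sR^{-(d+1)/2}\qquad(1\le R\le T).
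\end{equation}

Put $E(r)=\n Z_{(0,T)\times(\Omega\setminus B_r)}$. Estimate~\eqref{tail} bounds $E(r)$ as required for $r\le T$. For $r\ge\max\{T,s'\}$, we use the cut-off estimate~\eqref{cacc} of Lemma~\ref{lem:cacc} below in $U=\{|x|>r\}$. For large $K$, choose a cut-off that equals $1$ on $Q\cap\{|x|>r+KT\}$ and has $\delta=C/(KT)$. As $w(0)=0$ for $|x|>r$, we have $\n w_U\le T\n{\partial_tw}_U$. Therefore
\begin{equation}\label{halving}
E(r+KT)\le CK^{-1}E(r)\le\tfrac12E(r)
\end{equation}
for a fixed $K$. Iteration gives $E(r)\le C_sT^{-(d+1)/2}e^{-2cr/T}$ for $r\ge T$. Since $(r/T)^{(d+1)/2}\le Ce^{cr/T}$, the quantity $E(r)$ obeys the bound in~\eqref{upper} for all $r\ge1$. Lemma~\ref{lem:basic}(ii) transfers it to $\mathcal E(r)$.

For (ii), let $r=|y|$. If $r\le2s'$, the claim follows from Lemma~\ref{lem:basic}(ii) and $\n Z\le C$. Otherwise, $(w,p)$ is a local solution without source in $U_{r/2}(0,y)$. With $R=\min\{r/2,T\}$, we obtain
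\[
\n{p(0)}_{B_1(y)}\le C\n Z_{U_{\Lambda+2}(0,y)}\le CR^{-(d+1)/2}E(r/2).
\]
The last step is Theorem~\ref{thm:reg}(i) if $R\ge\Lambda+2$ and is immediate otherwise. Now~\eqref{upper} yields~\eqref{kernel} with a smaller $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pers}]
Take $P=0$ and $1\le r\le R\le T$. Suppose first that $h$ vanishes on $(0,T)\times B_R$. For every $t\in(0,T)$, Theorem~\ref{thm:reg}(ii) gives
\[
\n{\mathcal Sh}_{U_r(t,0)}^2\le C_\gamma(r/R)^{d-1+2\gamma}\n{\mathcal Sh}_{U_R(t,0)}^2.
\]
Integrate over $t$. Each time in $(0,T)$ is counted with weight at least $r$ on the left and at most $2R$ on the right. Thus
\[
\n{\mathcal Sh}_{(0,T)\times B_r}\le C_\gamma(r/R)^\beta\n h,\qquad\beta=d/2-1+\gamma.
\]
For $d=1$ we choose $\gamma\in(1/2,1)$. By self-adjointness and $\n{\mathcal S}\le C$, a source supported in $[0,T]\times B_s$ satisfies $E(R)\le C_{s,\beta}R^{-\beta}\n h$ for $1\le R\le T$. We conclude as before with~\eqref{halving} and Lemma~\ref{lem:basic}(ii).
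\end{proof}

\section{Large-scale regularity of the optimality system}\label{sec:reg}

This section proves Theorem~\ref{thm:reg}. Truncations of $w$ do not satisfy the state equation, so De Giorgi's method does not apply to~\eqref{OS} directly. We apply it to large-scale limits and carry the result back with a Caccioppoli-type inequality. Write
\[
Y:=\big(GDw\cdot Dw+\alpha^{-1}\chi_cp^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:cacc}
Let $(w,p)$ be a local solution in $U$ with source $h$. Let $\eta\in C_c^\infty(U)$ satisfy $|\eta|\le1$ and $|D\eta|+|D^2\eta|\le\delta\le1$ on $Q$. Then
\begin{align}
\n{\eta p}&\le C\big(\n{\eta Y}+\delta\n Z_U+\n h_U\big),\label{ploc}\\
\n{\eta Z}&\le C\big(\delta\n w_U+\delta\n Z_U+\n h_U\big).\label{cacc}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Ellipticity of large-scale limits}
Consider domains $\Omega_n\in\mathcal O$, horizons $T_n$, points $X_n=(t_n,x_n)$, radii $R_n\to\infty$, and local solutions $(w_n,p_n)$ with sources $h_n$. A tilde denotes the change of variables $\widetilde F(X)=F(X_n+R_nX)$. We put
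\[
W_n:=R_n^{-1}\widetilde w_n,\qquad\sigma_n:=\widetilde G\,DW_n-\widetilde p_n\widetilde b.
\]
Note that $\widetilde Z_n=(DW_n,\widetilde p_n)$.

\begin{lemma}\label{lem:ell}
Let $V$ be bounded and open with $X_n+R_nV\subset Q_n$, and let $(w_n,p_n)$ be local solutions in $X_n+R_nV$. Suppose that $W_n\rightharpoonup W$ in $H^1(V)$ and that, in $L^2(V)$, the sequence $\widetilde p_n$ is bounded, $\sigma_n\rightharpoonup\sigma$ and $\widetilde h_n\to0$. Then
\begin{equation}\label{ell}
\dv_{t,x}\sigma=0,\qquad|DW|^2+|\sigma|^2\le C\,\sigma\cdot DW\quad\text{a.e.\ in }V.
\end{equation}
\end{lemma}

\begin{proof}
For $\Phi,\Psi\in C_c^\infty(V)$, define $\varphi_n\in\W_0$ by $R_n^{-1}\widetilde\varphi_n=\Phi W_n+\Psi$, and put $F_n=W_nD\Phi+D\Psi$. By~\eqref{leibniz} and~\eqref{state},
\begin{equation}\label{testn}
\widetilde{D\varphi_n}=\Phi DW_n+F_n,\qquad
\widetilde{\Box\varphi_n}=\alpha^{-1}\Phi\widetilde\chi_c\widetilde p_n-\widetilde b\cdot F_n+o(1)\quad\text{in }L^2(V).
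\end{equation}
By Rellich's theorem, $F_n\to WD\Phi+D\Psi$ strongly in $L^2(V)$. Inserting $\varphi_n$ into~\eqref{adj} gives
\[
\int_V\big(\Phi\widetilde Y_n^2+\sigma_n\cdot F_n\big)\to0.
\]
The choice $\Phi=0$ shows that $\sigma$ is divergence-free. The choice $\Psi=0$ then shows
\begin{equation}\label{divcurl}
\lim_{n\to\infty}\int_V\Phi\widetilde Y_n^2=-\int_VW\sigma\cdot D\Phi=\int_V\Phi\mu,\qquad\mu:=\sigma\cdot DW\in L^1(V).
\end{equation}
In particular, $\mu\ge0$.

For $|\Phi|\le1$, apply~\eqref{ploc} with $\widetilde\eta=\Phi$, so that $\delta=O(R_n^{-1})$. By~\eqref{divcurl}, we get $\limsup\int\Phi^2\widetilde p_n^2\le C\int\Phi^2\mu$. Since $|\sigma_n|\le C(\widetilde Y_n+|\widetilde p_n|)$, weak lower semicontinuity yields $|\sigma|^2\le C\mu$ almost everywhere.

It remains to bound $DW$. Apply~\eqref{Det} to $\varphi_n$ and pass to the limit using~\eqref{testn} and~\eqref{divcurl}:
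\[
\n{D(\Phi W+\Psi)}^2\le C\int_V\Phi^2\mu+C\n{WD\Phi+D\Psi}^2.
\]
By density, this holds for every compactly supported $\Psi\in H^1(V)$. Taking $\Psi=\Xi-\Phi W$ with $\Xi\in C_c^\infty(V)$ gives
\[
\n{D\Xi}^2\le C\int_V\Phi^2\mu+C\n{D\Xi-\Phi DW}^2.
\]
Fix $\eta\in C_c^\infty(V)$ and $\xi\in\R^{1+d}\setminus\{0\}$, and choose $\Xi=k^{-1}\eta\sin(k\xi\cdot X)$ and $\Phi=\eta\cos(k\xi\cdot X)$. Then $D\Xi=\Phi\xi+O(k^{-1})$. As $k\to\infty$, the Riemann--Lebesgue lemma gives
\[
\int_V\eta^2|\xi|^2\le C\int_V\eta^2\big(\mu+|\xi-DW|^2\big).
\]
Outside one null set we therefore have $|\xi|^2\le C(\mu(X)+|\xi-DW(X)|^2)$ for all rational $\xi$, and hence for all $\xi$. The choice $\xi=DW(X)$ completes the proof.
\end{proof}

The constant in~\eqref{ell} does not depend on the sequence. The inequality therefore holds also for linear combinations of limits, which gives additional regularity in time.

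\begin{lemma}\label{lem:limit}
There is $\gamma_0\in(0,1)$ such that the following holds with $\gamma_*=\gamma_0$ for $d\ge2$ and $\gamma_*=1$ for $d=1$. Let $t_n\in[0,T_n]$ and $R_n\le T_n$. Let $(w_n,p_n)$ be local solutions in $U_{R_n}(X_n)$ with $\av{Z_n}_{R_n}\le1$ and $\av{h_n}_{R_n}\to0$. Whenever $U_{R_n/2}(X_n)$ does not meet $\mathcal N_n$, subtract from $w_n$ its mean over $U_{R_n/2}(X_n)\cap Q_n$.

Along a subsequence, $-t_n/R_n\to\tau_-\in[-\infty,0]$, the sets $\Gamma_n=R_n^{-1}((\R^d\setminus\Omega_n)-x_n)$ converge in the sense of Kuratowski to a closed, possibly empty set $\Gamma$, and there is $W\in C(U_{1/2})$ such that
\begin{itemize}
\item[(a)] the $L^2$-norm of $W_n-W$ on $U_{1/2}\cap R_n^{-1}(Q_n-X_n)$ tends to zero;
\item[(b)] $W(t,x)=0$ if $t=\tau_-$ or $x\in\Gamma$;
\item[(c)] $\n W_{C^{0,\gamma_*}(U_{1/4})}+\n{\partial_tW}_{C^{0,\gamma_0}(U_{1/4})}\le C$.
\end{itemize}
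\end{lemma}

\begin{proof}
\textbf{Step 1: Compactness.}
Extend $w_n$ by zero to $\mathcal N_n$ and then evenly across $t=T_n$. If $U_{R_n/2}(X_n)$ meets $\mathcal N_n$, the extension vanishes on a fixed fraction of $U_{R_n}(X_n)$, by Assumption~\ref{ass}(ii). Otherwise the mean has been subtracted. In both cases Poincar\'e's inequality gives $\n{W_n}_{H^1(U_{1/2})}\le C$.

Pass to a subsequence along which $\tau_-$, $\Gamma$ and $\tau_+=\lim(T_n-t_n)/R_n\in[0,\infty]$ exist, $W_n\to W$ weakly in $H^1(U_{1/2})$ and strongly in $L^2(U_{1/2})$, and the zero extensions of $\sigma_n$ converge weakly to $\sigma$. This gives (a), which is unaffected by later changes of $W$ outside $\{\tau_-<t<\tau_+\}$.

Let $\chi$ be a weak-$*$ limit of the indicator functions of $\Gamma_n$. Then $\chi W=0$, and $\chi=0$ outside $\Gamma$. Assumption~\ref{ass}(ii) gives $\int_{B_r(y)}\chi\ge\kappa r^d$ for $y\in\Gamma$ and $r>0$. By Lebesgue's differentiation theorem, $\chi>0$ a.e.\ on $\Gamma$. Consequently,
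\begin{equation}\label{density}
W=0\ \text{ a.e.\ on }\R\times\Gamma,\qquad|B_r(y)\cap\Gamma|\ge\kappa r^d\quad(y\in\Gamma,\ r>0).
\end{equation}
Put $V=U_{1/2}\setminus(\R\times\Gamma)$. Lemma~\ref{lem:ell}, applied on relatively compact subsets, gives~\eqref{ell} in $V\cap\{\tau_-<t<\tau_+\}$.

\textbf{Step 2: Reflection and time differences.}
We have $\tau_-\le0\le\tau_+$ and $\tau_+-\tau_-\ge1$, so at most one of $\tau_\pm$ lies in $(-1/2,1/2)$. Write $\sigma=(\sigma^0,\sigma')$. If $\tau_+<1/2$, define the pair for $t>\tau_+$ by
\[
(W,\sigma^0,\sigma')(t,x):=(W,-\sigma^0,\sigma')(2\tau_+-t,x).
\]
Test functions in~\eqref{adj} need not vanish at $T_n$. The computation for $\Phi=0$ in Lemma~\ref{lem:ell} therefore gives $\int_{\{t<\tau_+\}}\sigma\cdot D\Psi=0$ for all $\Psi\in C_c^\infty(V)$, and the extended field is divergence-free in $V$.

If $\tau_->-1/2$, define the pair for $t<\tau_-$ by
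\[
(W,\sigma^0,\sigma')(t,x):=(-W,\sigma^0,-\sigma')(2\tau_--t,x).
\]
The function $W$ remains in $H^1$ because its trace at $\tau_-$ is zero. The field is divergence-free in $V$ because only the odd part of a test function contributes, and this part vanishes at $\tau_-$.

We claim that every finite linear combination of time translates of the extended pair $(W,\sigma)$ satisfies~\eqref{ell}, with the same constant, wherever it is defined off $\R\times\Gamma$. The divergence condition is linear, so only the inequality needs proof. For cylinders inside $Q_n$, the notion of local solution is invariant under translations and reflections in time. Indeed, the coefficients do not depend on $t$, and $G$ is block diagonal. Since $b$ has no time component, a reflection changes the flux as in the formulas above.

Now take any point with $x\notin\Gamma$ that lies off the finitely many translated reflection planes. In a small cylinder around it, each term of the combination is a limit of translated or reflected copies of $\pm(w_n,p_n)$. After one common time translation, these copies are local solutions in the same cylinder inside $Q_n$. Lemma~\ref{lem:ell} applies to their linear combination and proves the claim.

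\textbf{Step 3: H\"older estimates.}
Let $(W,\sigma)$ for the moment denote any of these combinations. Define $\mathbb A=I$ where $DW=0$ and
\[
\mathbb A=\frac{\sigma\otimes\sigma}{\sigma\cdot DW}+I-\frac{DW\otimes DW}{|DW|^2}
\]
elsewhere. Then $\sigma=\mathbb ADW$. By~\eqref{ell}, the vector $\sigma/(\sigma\cdot DW)^{1/2}$ is bounded, and its component along $DW$ is bounded below. Hence $cI\le\mathbb A\le CI$.

Thus $W$ solves a uniformly elliptic equation in divergence form off $\R\times\Gamma$. It has zero boundary values there in the local $H_0^1$ sense. To see this, note that~\eqref{density} and Poincar\'e's inequality on balls of radius comparable to $\varepsilon$ give $\int_{\{\dist(x,\Gamma)<\varepsilon\}}W^2=O(\varepsilon^2)$ locally. One can therefore cut $W$ off near $\R\times\Gamma$ with bounded $H^1$-norm and pass to the weak limit.

We use the De Giorgi--Nash theorem in the following form~\cite[Chapters 2 and 3]{LU}. Suppose a solution of a uniformly elliptic equation in divergence form vanishes on a boundary whose exterior has uniformly positive density. Then its zero extension is H\"older continuous, with an exponent $\gamma_0$ that depends only on the dimension, the ellipticity and the density. On a smaller cylinder, its $C^{0,\gamma_0}$- and $H^1$-norms are bounded by a constant times its $L^2$-norm on the larger one.

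Apply this to the limit $W$ and to its difference quotients in time, whose $L^2$-norms are at most $\n{\partial_tW}\le C$. This proves (b), and it proves (c) with $\gamma_0$ in place of $\gamma_*$. It also bounds $\partial_tW$ in $H^1$, so we can apply the theorem to second difference quotients. Since $|\sigma|\le C|DW|$ for each combination, we obtain
\begin{equation}\label{sigmat}
\n{(\sigma,\partial_t\sigma,\partial_t^2\sigma,D\partial_tW)}_{V\cap U_{7/16}}\le C.
\end{equation}

\textbf{Step 4: The case $d=1$.}
Here $\R\setminus\Gamma$ is an interval, possibly empty. Let $J$ be its intersection with $(-3/8,3/8)$. We may assume that $J$ meets $(-1/4,1/4)$. By~\eqref{sigmat} and Sobolev's inequality in time, $\n{\sigma(t)}_J+\n{\partial_t\sigma(t)}_J\le C$ for $|t|\le1/4$. Since $\partial_x\sigma'=-\partial_t\sigma^0$, the oscillation of $\sigma'(t)$ on $J$ is bounded. Its mean is bounded as well if $|J|\ge1/8$.

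If $|J|<1/8$, then $W$ vanishes at both ends of $J$. The $H^1$-estimate of Step 3 and Poincar\'e's inequality on $J$ give
\[
\n{(\sigma,\partial_t\sigma)}_{V\cap U_{3/8}}\le C\n{(W,\partial_tW)}_{U_{7/16}}\le C|J|,
\]
so the mean is again bounded. Finally,~\eqref{ell} implies $|DW|\le C(|\partial_tW|+|\sigma'|)$. Hence $|DW|\le C$ on $U_{1/4}$.
\end{proof}

\subsection{Iteration over scales}
Near $t=0$, the limit $W$ is close to a multiple of $t$. The function $t$ has nonzero initial velocity, so we modify it in an initial layer. Put
\[
\ell(t)=t\,(1-\vartheta(t)),\qquad Z_\ell=(D\ell,0).
\]
Suppose that $2\le R\le T$ and $B_R(P)\subset\Omega$. Every test function in $U_R(0,P)$ satisfies $\int_Q\chi_o\rho\,\partial_t\varphi=0$. Hence $(\ell,0)$ is a local solution there with source $h_\ell=(\chi_o\rho(\ell'-1)e_0,\rho\ell'')$. This source is bounded and vanishes for $t\ge1$, so
\begin{equation}\label{layer}
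\av{h_\ell}_R\le CR^{-1/2},\qquad c\le\av{Z_\ell}_R\le C.
\end{equation}

\begin{lemma}\label{lem:step}
There is $C_0$ such that for every $\theta\in(0,1/8)$ there are $R_\theta$ and $C_\theta$ with the following property. Let $X=(t,P)$, $t\in[0,T]$ and $R_\theta\le R\le T$. Let $(w,p)$ be a local solution in $U_R(X)$ with source $h$.
\begin{itemize}
\item[(i)] We have $\av Z_{\theta R}\le C_0\theta^{\gamma_*-1}\av Z_R+C_\theta\av h_R$.
\item[(ii)] If $t=0$ and $B_{\theta R}(P)\not\subset\Omega$, then $\av Z_{\theta R}\le C_0\theta^{\gamma_0}\av Z_R+C_\theta\av h_R$.
\item[(iii)] If $t=0$ and $B_R(P)\subset\Omega$, then
\[
\min_{k\in\R}\av{Z-kZ_\ell}_{\theta R}\le C_0\theta^{\gamma_0}\av Z_R+C_\theta\av h_R.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\theta$ and suppose that one assertion fails. Then there are counterexamples with $R_n\ge n$ and with $n$ in place of $C_\theta$. Each left-hand side is at most $\theta^{-(d+1)/2}\av Z_R$. We may therefore normalize $\av{Z_n}_{R_n}=1$, and then $\av{h_n}_{R_n}\to0$. Let $W$ be the limit from Lemma~\ref{lem:limit}.

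Suppose that $(v_n,0)$ are local solutions in $U_{2\theta R_n}(X_n)$ whose averaged sources tend to zero, and that $R_n^{-1}\widetilde v_n$ converges uniformly to an affine function $v$ on the rescaled domains. Apply~\eqref{cacc} to $(w_n-v_n,p_n)$, with a cut-off equal to $1$ on $U_{\theta R_n}(X_n)$ and $\delta=C/(\theta R_n)$. The last two terms in~\eqref{cacc} vanish in the limit after averaging. By Lemma~\ref{lem:limit}(a),
\begin{equation}\label{back}
\limsup_{n\to\infty}\av{Z_n-(Dv_n,0)}_{\theta R_n}\le C\theta^{-1}\sup_{U_{2\theta}}|W-v|,
\end{equation}
where $C$ does not depend on $\theta$.

In case (i), suppose first that $U_{2\theta R_n}(X_n)$ misses $\mathcal N_n$ along a subsequence, and take $v_n=R_nW(0)$. If there is no such subsequence, $W$ vanishes at a point of $\overline{U_{2\theta}}$, and we take $v_n=0$. Either way, $|W-v|\le C\theta^{\gamma_*}$ on $U_{2\theta}$.

In case (ii), there is $y\in\Gamma$ with $|y|\le\theta$. Then $\partial_tW(0,y)=0$, so $|\partial_tW|\le C\theta^{\gamma_0}$ on $U_{2\theta}$. Since $W(0,\cdot)=0$, we have $|W|\le C\theta^{1+\gamma_0}$ there. Take $v_n=0$.

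In case (iii), let $k=\partial_tW(0)$ and $v_n=k\ell$, which is allowed by~\eqref{layer}. Then $v=kt$, and $|W-kt|\le C\theta^{1+\gamma_0}$ on $U_{2\theta}$.

In each case~\eqref{back} contradicts the choice of the sequence, provided that $C_0$ exceeds a constant independent of $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We repeatedly use that $\av Z_r\le(r'/r)^{(d+1)/2}\av Z_{r'}$ for $r\le r'$. For (ii), choose $\theta$ with $C_0\theta^{\gamma_*-1}\le\theta^{\gamma-1}$ and iterate Lemma~\ref{lem:step}(i) until the radius falls below $R_\theta$.

For (i), fix $\theta$ with $C_0\theta^{\gamma_0}\le1/2$. Let $R_*\ge\max\{R_\theta,2/\theta\}$ be a constant to be chosen, and put $d_P=\dist(P,\R^d\setminus\Omega)$ and $r_j=\theta^jR$. By Lemma~\ref{lem:step}(ii), we have $\av Z_{r_{j+1}}\le\av Z_{r_j}$ as long as $r_j>\max\{R_*,d_P/\theta\}$. This proves the claim for $r\ge\max\{1,d_P\}$. Replacing $R$ by $\min\{R,d_P\}$, we are left with the case $R_*\le R\le d_P$.

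Let $J$ be the first index with $r_J<R_*$. For $j\le J$, let $k_j$ minimize $\av{Z-kZ_\ell}_{r_j}$, and let $\varepsilon_j$ be the minimum. By~\eqref{layer}, $\varepsilon_0+|k_0|\le C\av Z_R$. Apply Lemma~\ref{lem:step}(iii) to $(w-k_j\ell,p)$. Together with~\eqref{layer}, this gives for $j<J$
\[
\varepsilon_{j+1}\le\tfrac12\varepsilon_j+C|k_j|r_j^{-1/2},\qquad
|k_{j+1}-k_j|\le C\av{Z-k_jZ_\ell}_{r_{j+1}}\le C\varepsilon_j.
\]
Put $k_{\max}=\max_{j\le J}|k_j|$. Since $\sum_{j<J}r_j^{-1/2}\le CR_*^{-1/2}$, summation yields
\[
k_{\max}+\sum_{j\le J}\varepsilon_j\le C\av Z_R+CR_*^{-1/2}k_{\max},
\]
with $C$ independent of $R_*$. Choose $R_*$ so large that the last term can be absorbed. Then $\av Z_{r_j}\le\varepsilon_j+C|k_j|\le C\av Z_R$ for all $j\le J$, which proves (i).
\end{proof}

\section{Sharpness of the decay rate and the far field}\label{sec:sharp}

For $h=0$, the adjoint equation is in divergence form, with time part $\partial_t^2(\rho(\chi_ow-p))$. This leads to approximate conservation of $\int\rho(\chi_ow-p)\,\mathrm dx$. We will see that the upper bound forces this quantity to spread over a distance comparable to the elapsed time, which gives the lower bound.

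In this section $P=0$ and $h=0$. Fix $\psi\in C_c^\infty(B_1;[0,1])$ with $\psi=1$ on $B_{1/2}$, and write $\psi_N=\psi(\cdot/N)$.

\begin{lemma}[Conservation law]\label{lem:cons}
Let the initial data be supported in $B_s$, $s\ge1$, and suppose that
\begin{equation}\label{mtail}
\n Z_{Q\setminus U_R}\le mR^{-(d+1)/2}\qquad(s\le R\le T).
\end{equation}
If $R\ge s$ and $4R\le N\le L_*$, then
\begin{equation}\label{wring}
\n w_{U_{2R}\setminus U_R}\le CmR^{(1-d)/2}
\end{equation}
and
\begin{equation}\label{cons}
\left|\frac1R\int_R^{2R}\!\!\int_\Omega\psi_N\rho\chi_ow-\int_\Omega\psi_N\rho\big(\chi_ow_0-p(0)\big)\right|\le Cm\Big(\frac1R+\frac RN\Big).
\end{equation}
\end{lemma}

\begin{proof}
The set $(U_{2R}\setminus\overline{U_R})\cap\{t>0\}$ is a dilate of a fixed connected Lipschitz domain, and $w$ vanishes on its base $\{0\}\times(B_{2R}\setminus B_R)$. Poincar\'e's inequality and~\eqref{mtail} give~\eqref{wring}.

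Define $q$ by $q(0)=0$, $q'(0)=1$, $q''=-1/R$ on $(R,2R)$ and $q''=0$ elsewhere. Then $0\le q\le2R$, and $q'=0$ for $t\ge2R$. Use~\eqref{adjt} at time $0$ with $\varphi=q(t)\vartheta(t/N)\psi_N(x)$. The terms in which $\vartheta$ or $\psi_N$ is differentiated are supported in $\overline{U_N}\setminus U_{N/2}$ and bounded by $C(R/N)|Z|$. By~\eqref{mtail}, their integral is $O(mR/N)$. Thus
\[
\int_Q\psi_N\rho\big(\chi_oq'\partial_tw+q''p\big)=-\int_\Omega\psi_N\rho\,p(0)+O(mR/N).
\]
We have $\int_0^Tq'\partial_tw\,\mathrm dt=R^{-1}\int_R^{2R}w\,\mathrm dt-w_0$. For the term with $q''p$, split $B_N$ into $B_{2R}$ and dyadic annuli. The Cauchy--Schwarz inequality and~\eqref{mtail} give
\[
\frac1R\int_R^{2R}\!\!\int_{B_N}|p|\le\frac{Cm}R\sum_{j\ge0}\big(R(2^jR)^d\big)^{1/2}(2^jR)^{-(d+1)/2}\le\frac{Cm}R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\Lambda\le s\le L_*$ and $(w_0,w_1)=(\psi_s,0)$. The constants below are independent of $s$ until $s$ is fixed.

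\textbf{Step 1: Upper bounds.}
Put $z=\vartheta(t/s)\psi_s(x)$. The pair $(w-z,p)$ has zero initial data and source $-(GDz,\Box z)$. This source and $Dz$ are bounded by $C/s$ and vanish outside $U_s$. Lemma~\ref{lem:basic}(i) and~\eqref{dual} show that $\n Z\le Cs^{(d-1)/2}$ and that~\eqref{mtail} holds with $m=Cs^d$. Applying Lemma~\ref{lem:basic}(ii) on $B_{4s}$ and on dyadic annuli, we obtain for $N\le L_*$
\begin{equation}\label{psmall}
\int_{B_N}|p(0)|\le Cs^{d/2}s^{(d-1)/2}+Cs^d\sum_{j\ge2}(2^js)^{-1/2}\le Cs^{d-1/2}.
\end{equation}

\textbf{Step 2: The conserved quantity is positive.}
Fix a nonzero $\eta\in C_c^\infty(0,1)$ and let $\varphi=\sqrt s\,\sin(t/\sqrt s)\,\eta(t/s)\psi_s(x)$. Then
\[
D\varphi=\cos(t/\sqrt s)\,\eta(t/s)\psi_s\,e_0+O(s^{-1/2}),\qquad\Box\varphi=O(s^{-1/2}).
\]
For large $s$, inequality~\eqref{Det} gives $cs^{d+1}\le Cs\int\chi_o\psi_s+Cs^d$. In view of~\eqref{psmall}, we can now fix $s$, independently of $\Omega$, $T$ and $P$, and $c_0>0$ such that
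\begin{equation}\label{mass}
\int_\Omega\psi_N\rho\big(\chi_ow_0-p(0)\big)\ge3c_0\qquad(2s\le N\le L_*).
\end{equation}

\textbf{Step 3: It leaves the ball $B_r$.}
Let $K\ge4$ and $s\le r\le L_*/K^2$, and put $R=Kr$ and $N=K^2r$. The error in~\eqref{cons} is at most $Cm/K$. By~\eqref{wring},
\[
\frac1R\int_R^{2R}\!\!\int_{B_r}\rho|w|\le\frac CR(Rr^d)^{1/2}\,mR^{(1-d)/2}=CmK^{-d/2}.
\]
Fix $K$ so that both quantities are at most $c_0$. As $w_0=0$ outside $B_r$, estimates~\eqref{cons} and~\eqref{mass} imply
\begin{align*}
c_0\le\frac1R\int_R^{2R}\!\!\int_{B_N\setminus B_r}\rho\chi_o|w|
&\le\Lambda\int_0^{2R}\!\!\int_{B_N\setminus B_r}\chi_o|\partial_tw|\\
&\le Cr^{(d+1)/2}\n{\chi_o\partial_tw}_{(0,T)\times(\Omega\setminus B_r)}.
\end{align*}
This is~\eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
We center the coordinates at $P_n$. Constants may now depend on $s$ and on the bound for the data. Summing~\eqref{kernel} over unit balls shows that $M_n$ is bounded and that
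\begin{equation}\label{ptail}
\int_{|x|>N/2}|p_n(0)|\le C/N.
\end{equation}
Let $W_n(X)=R_n^dw_n(R_nX)$. This is the rescaling of Section~\ref{sec:reg}, applied to $R_n^{d+1}(w_n,p_n)$. For each $\lambda>0$ and large $n$, estimates~\eqref{tail} and~\eqref{wring} give
\[
\n{W_n}_{U_{2\lambda}\setminus U_\lambda}+\lambda\|\widetilde Z_n\|_{U_{2\lambda}\setminus U_\lambda}\le C\lambda^{(1-d)/2}.
\]
From any subsequence we can therefore extract one along which $M_n\to M$ and $W_n\to W$, strongly in $L^2$ and weakly in $H^1$, locally in $\{t\ge0\}\setminus\{0\}$. It suffices to prove $W=M\mathcal P$.

Here $G=I$ and $b=0$, so $\sigma_n=DW_n$. By Lemma~\ref{lem:ell}, $W$ is harmonic for $t>0$. Its trace at $t=0$ vanishes away from the origin. The odd extension is thus harmonic in $\R^{1+d}\setminus\{0\}$, and the mean value property gives $|W(X)|\le C|X|^{-d}$ for all $X\ne0$. In the expansion into spherical harmonics, this bound leaves only a dipole $\xi\cdot X/|X|^{d+1}$. Since $W$ is odd in $t$, we get $W=M'\mathcal P$ for some $M'$.

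Now use~\eqref{cons} with $R=R_n$ and $N=KR_n$, and let $n\to\infty$. By~\eqref{ptail},
\[
\Big|M'\int_1^2\!\!\int_{\R^d}\psi_K\mathcal P-M\Big|\le\frac CK.
\]
Letting $K\to\infty$ gives $M'=M$. The last assertion follows from~\eqref{mass} and~\eqref{ptail}.
\end{proof}

\section{Domain-uniform stabilizability and detectability of the wave equation}\label{sec:geo}

We call a measurable set $\omega\subset\R^d$ \emph{$(L,\delta)$-distributed}, where $L,\delta>0$, if
\begin{itemize}
\item for $d=1$: $|\omega\cap I|\ge\delta$ for every interval $I$ of length $L$;
\item for $d\ge2$: every segment of length $L$ contains a point $x$ with $B_\delta(x)\subset\omega$.
\end{itemize}
For $d=1$, the existence of such $L,\delta$ is equivalent to the condition $|\omega\cap I|\ge c_1|I|-c_0$ of~\cite{GOSW}, imposed on the whole line. For $d\ge2$, it is a uniform geometric control condition as in~\cite{BJ}.

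\begin{proposition}\label{prop:geo}
Conditions (iii) and (iv) of Assumption~\ref{ass} hold in each of the following cases.
\begin{itemize}
\item[(a)] Assumption~\ref{ass}(i) holds and $\Omega_c=\Omega_o=\R^d$.
\item[(b)] We have $\rho=1$ and $a=I$, the sets $\Omega_c$ and $\Omega_o$ are $(L,\delta)$-distributed, and $\mathcal O$ consists of boxes whose sides are all longer than $(d+1)L$.
\end{itemize}
\end{proposition}

The two sets in (b) may be disjoint. The estimates on $\R^d$ behind (b) are known~\cite{BJ,GJM,Kov}. We give the argument in order to check that the constants are uniform over the boxes.

\begin{proof}
(a) With the feedback $u=-\rho(2\partial_tw+w)$, the function $e^tw$ solves the free wave equation. The $\mathcal H$-norm of a free wave grows at most linearly, uniformly in $\Omega$, which proves (iii). For (iv), let $-\mathcal L_\Omega$ be a uniformly bounded left inverse of $\mathcal C$. Then $\mathcal A+\mathcal L_\Omega\mathcal C=\mathcal A-I$.

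(b) In this part, the constants depend only on $d$, $L$ and $\delta$.

\textbf{Step 1: An uncertainty principle.}
We show that there is $\nu>0$ such that, for every $(L,\delta)$-distributed set $\omega$ and all $\lambda\ge0$,
\begin{equation}\label{up}
\n v_{\R^d}\le C\n v_\omega\qquad\text{if }v\in L^2(\R^d),\ \operatorname{supp}\widehat v\subset\big\{\zeta:\big||\zeta|-\lambda\big|\le\nu\big\}.
\end{equation}
Call a set thick if it fills a fixed fraction of every translate of a fixed cube. Kovrijkine~\cite[Theorems 2 and 3]{Kov} proves $\n v\le C\n v_\omega$ for thick $\omega$ if the spectrum of $v$ lies in a cube of given size or, for $d=1$, in two intervals of given length. The constant depends only on the dimension, these sizes and the thickness parameters. This covers $d=1$, and it covers bounded $\lambda$ for $d\ge2$.

Let $d\ge2$, $\lambda\ge2$ and $\nu\le1$. Take $\phi\in C_c^\infty(B_{\delta/2})$ with $\n\phi=1$, and set
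\[
v_\xi=(2\pi)^{-d/2}\,v*(\phi\,e^{i\xi\cdot x}),\qquad\omega'=\{y:B_{\delta/2}(y)\subset\omega\}.
\]
By Plancherel's theorem, $\int\n{v_\xi}^2\mathrm d\xi=\n v^2$ and $\int\n{v_\xi}_{\omega'}^2\mathrm d\xi\le\n v_\omega^2$. Put $n_\xi=\xi/|\xi|$. Every segment of length $L+\delta$ meets $\omega'$ in length at least $\delta$. Poincar\'e's inequality for $e^{-i\lambda n_\xi\cdot x}v_\xi$ on segments parallel to $n_\xi$ gives
\[
\n{v_\xi}^2\le C\n{v_\xi}_{\omega'}^2+C\n{(n_\xi\cdot\nabla-i\lambda)v_\xi}^2.
\]
The Fourier transform of $v_\xi$ is a constant multiple of $\widehat v(\zeta)\widehat\phi(\zeta-\xi)$. On its support,
\[
|n_\xi\cdot\zeta-\lambda|\le\nu+\tfrac12|\zeta|\,|n_\zeta-n_\xi|^2\le\nu+4|\zeta-\xi|^2/\lambda.
\]
Integration in $\xi$ yields $\n v^2\le C\n v_\omega^2+C(\nu+\lambda^{-1})^2\n v^2$. This proves~\eqref{up} for small $\nu$ and large $\lambda$.

\textbf{Step 2: Passage to a box.}
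Let $\pi:\R^d\to\overline\Omega$ be the folding map generated by reflections in the faces of $\Omega$, and let $\omega^\Omega=\pi^{-1}(\omega)$. The reflection planes cut a segment of length $(d+1)L$ into at most $d+1$ pieces, so one piece has length at least $L$. The map $\pi$ is $1$-Lipschitz and is an isometry on each cell. Hence $\omega^\Omega$ is $((d+1)L,\delta)$-distributed, and~\eqref{up} holds for $\omega^\Omega$ with uniform $C$ and $\nu$.

Let $\mathbb T$ be the torus whose periods are twice the sides of $\Omega$. Let $v$ be a trigonometric polynomial on $\mathbb T$ with frequencies in $\{||\zeta|-\lambda|\le\nu/2\}$. Apply~\eqref{up} to $F(\varepsilon x)v(x)$, where $F\ne0$ is a Schwartz function with compact spectrum, and let $\varepsilon\to0$. This gives $\n v_{\mathbb T}\le C\n v_{\omega^\Omega}$, with $\omega^\Omega$ now regarded as a subset of $\mathbb T$.

If $||\zeta|-|\tau||>\nu/2$, then $|\tau^2-|\zeta|^2|\ge c(1+\tau^2+|\zeta|^2)^{1/2}$. Splitting the space-time Fourier transform accordingly, we obtain
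\begin{equation}\label{st}
\n z_{\R\times\mathbb T}\le C\n z_{\R\times\omega^\Omega}+C\n{\Box z}_{H^{-1}(\R\times\mathbb T)},\qquad z\in L^2(\R\times\mathbb T).
\end{equation}

\textbf{Step 3: Observability and feedback.}
Let $z$ be a free wave on $\mathbb T$ with data in $L^2\times H^{-1}$, and fix a nonzero $\eta\in C_c^\infty(0,1)$. For $T_0\ge1$ and $\eta_0=\eta(\cdot/T_0)$, we have $\Box(\eta_0z)=2\partial_t(\eta_0'z)-\eta_0''z$. Its $H^{-1}$-norm is at most $CT_0^{-1}\n z_{(0,T_0)\times\mathbb T}$. Moreover, solutions of $y''+k^2y=0$ satisfy $\int_0^1|y|^2\le C\int_0^1\eta^2|y|^2$ uniformly in $k\ge0$. This follows from compactness for bounded $k$ and from the Riemann--Lebesgue lemma for large $k$. Applying it to each Fourier mode of $z$ and using~\eqref{st}, we find for a fixed large $T_0$
\[
\n z_{(0,T_0)\times\mathbb T}\le C\n z_{(0,T_0)\times\omega^\Omega}.
\]
Mode by mode, the left-hand side is at least $c\n{(z,\partial_tz)(0)}_{L^2\times H^{-1}}$, where $H^{-1}$ is dual to the full $H^1$-norm.

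Take $\omega=\Omega_c$ and let $z$ be the odd extension of a Dirichlet wave on $\Omega$. By duality, $(\mathcal A,\mathcal B)$ is null controllable in time $T_0$, with uniformly bounded cost in $\n{\cdot}_{\mathcal H}$. Next take $\omega=\Omega_o$ and apply the inequality to each first derivative of the odd extension of a finite-energy wave. This gives uniform observability of $(\mathcal A,\mathcal C)$ in $\n{\cdot}_{\mathrm{en}}$, and hence uniform null controllability of $(\mathcal A^*,\mathcal C^*)$.

For either pair, the Riccati feedback for the cost $\int_0^\infty(\n y^2+\n u^2)\,\mathrm dt$ is then uniformly bounded. Its closed loop is uniformly bounded on $[0,1]$ and satisfies $\int_0^\infty\n{y(t)}^2\mathrm dt\le C\n{y(0)}^2$. Datko's theorem gives exponential stability with constants that depend only on these two bounds~\cite[Chapters 5 and 6]{CZ}. This proves (iii) and (iv).
\end{proof}

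\section{Conclusion and outlook}
Under Assumption~\ref{ass}, optimal control of the wave equation with energy cost is local in space, but on large domains and horizons only algebraically so. The rate $r^{-(d+1)/2}$ for initial perturbations cannot be improved by adding actuators or sensors, or by lowering the fixed weight $\alpha>0$. For a string with thick control and observation sets, the rate is exactly $1/r$.

The optimal exponent in Theorem~\ref{thm:pers} remains open. The scalar structure enters through the De Giorgi--Nash theorem, so systems such as elasticity with partial observation require a different argument.

\appendix
\section{Proof of Lemmata~\ref{lem:basic} and~\ref{lem:cacc}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) We adapt the testing argument of~\cite{GSS,GOSW}. Let $(w,p)$ and $(w',p')$ be the solutions with zero initial data and sources $h$ and $h'$. Testing~\eqref{adj} with $w'$ gives
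\begin{equation}\label{recip}
\int_Q\big(GDw\cdot Dw'+\alpha^{-1}\chi_cpp'\big)=\int_Q(g\cdot Dw'-pf').
\end{equation}
The left-hand side is symmetric in the two solutions. Hence $\int_Qh\cdot Z'=\int_Qh'\cdot Z$.

For $h'=h$, identity~\eqref{recip} gives $\n Y^2\le\n h\n Z$. Take $(\varphi,v)$ from~\eqref{S} with $F=p$. Then~\eqref{adj} yields
\[
\n p^2=\int_Q\big((g-GDw)\cdot D\varphi-\chi_cpv\big)\le C(\n Y+\n h)\n p.
\]
By~\eqref{Det} and~\eqref{state}, also $\n{Dw}\le C(\n Y+\n h)$. Thus $\n Z^2\le C\n h\n Z+C\n h^2$, which implies $\n Z\le C\n h$.

(ii) For $t'\in[0,T]$ with $|t-t'|<1$, the energy estimate on cones of slope $\Lambda$ gives
\[
\n{Dw(t)}_E\le C\n{Dw(t')}_{E^+}+C\n{\Box w}_{(t-1,t+1)\times E^+}.
\]
Average over $t'$, using $T\ge1$, and insert~\eqref{state}. To estimate $p(t)$, let $v\in L^2(\Omega)$ vanish outside $E$, and let $z$ be the free wave with data $(0,v)$ at time $t$. On $[t,T]$, the function $\varphi=\vartheta(\cdot-t)z$ is supported in $[t,t+1]\times E^+$ and satisfies $\n{D\varphi}+\n{\Box\varphi}\le C\n v$. Insert it into~\eqref{adjt} and take the supremum over $\n v\le1$.
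\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cacc}]
Take $(\varphi,v)$ from~\eqref{S} with $F=\eta p$, and test~\eqref{adj} with $\eta\varphi$. This gives
\[
\n{\eta p}^2=\int_Q\Big((g-GDw)\cdot D(\eta\varphi)-\eta\chi_cpv-p\big(\Box(\eta\varphi)-\eta\Box\varphi\big)\Big).
\]
By~\eqref{leibniz}, $|\Box(\eta\varphi)-\eta\Box\varphi|\le C\delta(|\varphi|+|D\varphi|)$. The bounds in~\eqref{S} now imply~\eqref{ploc}.

Put $H=\delta\n w_U+\delta\n Z_U+\n h_U$. Applying~\eqref{Det} to $\eta w$ and using~\eqref{leibniz} and~\eqref{state}, we get $\n{\eta Dw}\le C(\n{\eta Y}+H)$. Together with~\eqref{ploc}, this shows
\begin{equation}\label{ZY}
\n{\eta Z}\le C(\n{\eta Y}+H).
\end{equation}
Next, test~\eqref{adj} with $\eta^2w$:
\[
\n{\eta Y}^2=\int_Q\Big(g\cdot D(\eta^2w)-\eta^2pf-2\eta w\,GDw\cdot D\eta-p\big(\Box(\eta^2w)-\eta^2\Box w\big)\Big).
\]
By~\eqref{leibniz},
\[
|\Box(\eta^2w)-\eta^2\Box w|\le C\delta|\eta|\,(|w|+|Dw|)+C\delta^2|w|.
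\]
Therefore $\n{\eta Y}^2\le CH\n{\eta Z}+CH^2$. Inserting this into~\eqref{ZY} and using Young's inequality gives $\n{\eta Z}\le CH$, which is~\eqref{cacc}.
\end{proof}

\end{document}
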